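# Epistemic Uncertainty and Realized Excess Risk in Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian models report their epistemic uncertainty (EU) as a posterior variance or a mutual information, and users read this number as the excess risk of the predictor. General theory supports this reading only through one-sided bounds, or on average over tasks and datasets. We show that it holds for the realized task and dataset. Consider bounded regression with known Gaussian noise and a true parameter drawn from the prior. For every model, prior, input distribution and sample size $N$, the mean squared relative error of either EU metric, counted on the event that the reported EU is at least $b\ge N^{-1/2}$, is $O(1/(b\sqrt N))$. The constant depends only on the noise level. This order is attained, and $N^{-1/2}$ is the exact threshold above which the reported EU is asymptotically correct. For binary classification, we bound calibration errors by the decrease of the EU between nearby sample sizes. Finally, we give guarantees under an incorrect prior and for variational inference, where a gap of $o(\log N)$ in the evidence lower bound is harmless and a gap of order $\log N$ need not be.

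## 1 INTRODUCTION

A predictor is more useful when it can say how much of its error is due to limited training data. This part of the uncertainty is called epistemic uncertainty (EU), as distinct from the aleatoric uncertainty caused by label noise. Bayesian methods measure EU by the posterior variance of the prediction, or by the mutual information between the parameter and a new label. Both can be computed without test labels, and both serve as substitutes for the unknown excess risk.

Futami (2025) showed that these two metrics are excess risks computed as if the test labels came from the learner's own posterior. That work named this quantity the Bayesian excess risk (BER) and bounded it from above in terms of the true excess risk. Such a bound leaves open that the BER is far too small. For the exact posterior, the BER equals the excess risk of the predictor after averaging over the true parameter and the data (Xu & Raginsky, 2022). An average leaves open that the BER is much too large on some tasks and much too small on others.

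A user faces one task and one dataset, and needs the reported number to be right for them. Posterior consistency does not settle this question. It says nothing about the ratio of two vanishing quantities, and it does not describe large models that are still far from having learned the task.

Our main contribution is a sharp answer for regression (Theorems 3 and 4). Write $\mathrm{PER}_N$ for the realized excess risk of the Bayesian predictor. For both EU metrics, all large $N$, and all $b$ between $N^{-1/2}$ and a constant,

$$\sup_{\text{models}}\ \mathbb E\left[\left(\frac{\mathrm{PER}_N}{\mathrm{BER}_N}-1\right)^2\mathbf 1\{\mathrm{BER}_N\ge b\}\right]\asymp\frac1{b\sqrt N}.$$

The supremum is over all classes of bounded regression functions, all priors and all input distributions. No dimension, entropy or prior mass enters. The guarantee improves as the reported uncertainty grows, so it is strongest on hard problems.

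The proof builds on two general inequalities (Section 3.1). The first controls the error of a posterior's statement about its own test performance by the slope of a Bayesian learning curve. The second shows that label noise limits this slope at every sample size. They also relate the BER to calibration errors in classification (Theorem 5), a question that Futami (2025) left for future work. We then determine how much of the conclusion survives an incorrect prior (Theorem 6) and variational inference (VI) (Theorem 7).

## 2 PRELIMINARIES

All spaces are standard Borel, all maps are measurable, and logarithms are natural. Appendix A collects the notation used in the proofs.

### 2.1 Bayesian Learning and Excess Risk

A *model* consists of a parameter space $\Theta$, a prior $\pi$, an input distribution $\nu$ on $\mathcal X$, and label distributions $p(\cdot|x,\theta)$ with means $m_\theta(x)$. The true parameter $\theta^*$ is drawn from $\pi$. Given $\theta^*$, the observations $Z_i=(X_i,Y_i)$ are i.i.d. with law $\nu(dx)p(dy|x,\theta^*)$. We write $\mathbf Z^N=(Z_1,\dots,Z_N)$ and denote the posterior by $\pi_N$.

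For a distribution $q$ on $\Theta$, let $m_q=\mathbb E_qm_\theta$ and $p^q=\mathbb E_qp(\cdot|\cdot,\theta)$. The **prediction excess risks (PER)** for the squared loss and the log loss are

$$\mathrm{PER}^{(2)}_q=\int(m_q-m_{\theta^*})^2\,d\nu,\qquad \mathrm{PER}^{\log}_q=\int\mathrm{KL}\big(p(\cdot|x,\theta^*)\,\|\,p^q(\cdot|x)\big)\,\nu(dx).$$

We average over the test input only. These quantities depend on $\theta^*$ and, through $q$, on the data, so we call them *realized*.

### 2.2 Epistemic Uncertainty Metrics and Calibration Errors

The two EU metrics, or **Bayesian excess risks**, are

$$\mathrm{BER}^{(2)}_q=\int\mathrm{Var}_q[m_\theta(x)]\,\nu(dx),\qquad \mathrm{BER}^{\log}_q=\int I_q(\theta;Y|x)\,\nu(dx).$$

Each is obtained from the corresponding PER by averaging $\theta^*$ over $q$. The superscript $\ell$ stands for either loss, and the subscript $N$ stands for $q=\pi_N$. Thus

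$$\mathrm{BER}^\ell_N=\mathbb E[\mathrm{PER}^\ell_N\mid\mathbf Z^N].\tag{1}$$

For the squared loss, the excess risk of a draw from $q$ is $\mathrm{ER}^{(2)}_q=\mathrm{PER}^{(2)}_q+\mathrm{BER}^{(2)}_q$ (Futami, 2025, Theorem 2).

For labels in $\{0,1\}$, we use two realized calibration errors:

$$\mathrm{CE}_N=\sup_{\psi}\left|\int\psi(m_N)(m_{\theta^*}-m_N)\,d\nu\right|,\qquad \mathrm{ECE}_N=\sum_{k=1}^K\left|\int_{G_k}(m_{\theta^*}-m_N)\,d\nu\right|.$$

The supremum is over $\psi\in C^2[0,1]$ with $|\psi|,|\psi'|,|\psi''|\le1$, which makes $\mathrm{CE}_N$ a variant of the smooth calibration error (Błasiok et al., 2023). The sets $G_1,\dots,G_K$ form any partition of $\mathcal X$ chosen from $\mathbf Z^N$. Binning the values of $m_N$ gives the usual expected calibration error (ECE).

## 3 EPISTEMIC UNCERTAINTY AND REALIZED EXCESS RISK

Section 3.1 gives two inequalities for general models. Section 3.2 contains the results for regression and classification, and Section 3.3 treats inexact posteriors. All proofs are in Appendixes B to D.

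### 3.1 Reported and Realized Values

Test loss and calibration are both averages of a score that depends on the label and on a posterior summary at the test input.

**Definition 1.** Let $\mathcal U$ be a closed convex subset of the unit ball of a separable Hilbert space. A *summary* is a map $\phi:\Theta\times\mathcal X\to\mathcal U$. Its posterior mean and its learning curve are

$$U_N(x)=\mathbb E_{\pi_N}\phi(\theta,x),\qquad \mathcal E_N=\mathbb E\int|\phi(\theta^*,x)-U_N(x)|^2\,\nu(dx).$$

A score $h(x,y,u)$ is *$(A,L)$-regular* if, for all $\theta,x,u,u'$ and $Y\sim p(\cdot|x,\theta)$,

$$\mathbb E\,h(x,Y,u)^2\le A^2,\qquad \mathbb E\big(h(x,Y,u)-h(x,Y,u')\big)^2\le L^2|u-u'|^2.$$

Put $T_N(\theta)=\iint h(x,y,U_N(x))\,p(dy|x,\theta)\,\nu(dx)$. The **realized value** of the score is $T_N(\theta^*)$, and its **reported value** is $\mathbb E_{\pi_N}T_N(\theta)$.

**Theorem 1.** *For every model, every summary, every $(A,L)$-regular score and every $N\ge2$,*

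$$\mathbb E\big(T_N(\theta^*)-\mathbb E_{\pi_N}T_N(\theta)\big)^2\le\frac{2A^2}N+2L^2(\mathcal E_{N-2}-\mathcal E_N).\tag{2}$$

*In particular, the left side exceeds $\varepsilon^2$ for at most $(4A^2+8L^2)/\varepsilon^2$ values of $N\ge2$.*

The bound involves the slope of the learning curve rather than its height. It can therefore be small when the posterior is far from the truth. The exceptional sample sizes are those at which learning is abrupt, and the next result limits such abruptness.

**Assumption 1 (label noise).** There is a kernel $\mu(\cdot|x)$ such that $\chi^2\big(\mu(\cdot|x)\,\|\,p(\cdot|x,\theta)\big)\le\kappa<\infty$ for all $\theta$ and $x$.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\Lambda(\theta,a)$ be a bounded loss, let $a_n$ be a Bayes rule based on $n$ observations, and put $r_n=\mathbb E\Lambda(\theta^*,a_n)$. Then, for every $N\ge1$,*

$$0\le r_{N-1}-r_N\le\sqrt{\frac{\kappa\,\mathrm{Var}[\Lambda(\theta^*,a_N)]}N}.$$

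*In particular, $\mathcal E_{N-1}-\mathcal E_N\le2\sqrt{\kappa/N}$ for every summary.*

**Remark 1.** Futami (2025, Remark 1) observes that the EU metrics replace the true test distribution by the posterior predictive, and justifies this by convergence of the predictive to the truth. Under Assumption 1, Theorems 1 and 2 justify the replacement for every regular score without any such convergence.

### 3.2 Relationships between EU Metrics and Realized Errors

#### 3.2.1 In the Case of Regression

A *regression model* has $p(\cdot|x,\theta)=N(m_\theta(x),v^2)$ with $|m_\theta(x)|\le1$ and a fixed $v>0$. The bound $1$ is a normalization. We write $c,C,b_0,N_0$ for positive constants that depend only on $v$.

**Theorem 3.** *For every regression model, both losses, every $N\ge1$ and every $b>0$,*

$$\mathbb E\Big[(\mathrm{PER}^\ell_N-\mathrm{BER}^\ell_N)^2\,\mathbf 1\{\mathrm{BER}^\ell_N\le b\}\Big]\le C\left(\frac b{\sqrt N}+\frac1N\right).\tag{3}$$

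*Consequently, for every $b\ge N^{-1/2}$,*

$$\mathbb E\left[\left(\frac{\mathrm{PER}^\ell_N}{\mathrm{BER}^\ell_N}-1\right)^2\mathbf 1\{\mathrm{BER}^\ell_N\ge b\}\right]\le\frac C{b\sqrt N}.\tag{4}$$

The event in Eq. (4) is observable. By Chebyshev's inequality, the probability of reporting an EU of at least $b$ with relative error above $\varepsilon$ is at most $C/(\varepsilon^2b\sqrt N)$.

**Corollary 1.** *Consider regression models with the same $v$, which may otherwise change arbitrarily with $N$. If $\sqrt N\,\mathrm{BER}^\ell_N\to\infty$ in probability, then $\mathrm{PER}^\ell_N/\mathrm{BER}^\ell_N\to1$ in probability. For the squared loss, also $\mathrm{ER}^{(2)}_N/\mathrm{BER}^{(2)}_N\to2$.*

This covers Bayesian neural networks with bounded output, of any size and with any prior, whenever their EU decays more slowly than $N^{-1/2}$. In that regime, the inequality $\mathrm{BER}^{(2)}\le\mathrm{ER}^{(2)}$ of Futami (2025) is off by exactly a factor of two.

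Neither the rate nor the threshold can be improved.

**Theorem 4.** *The following statements hold for both losses.*

*(a) If $N\ge N_0$ and $N^{-1/2}\le b\le b_0$, then for some regression model the left side of Eq. (4) is at least $c/(b\sqrt N)$.*

*(b) For every $K>0$ there is $c_K>0$, depending only on $K$ and $v$, such that for every large $N$ some regression model satisfies*

$$\mathbb P\Big(\mathrm{BER}^\ell_N\ge K/\sqrt N\ \text{ and }\ \mathrm{PER}^\ell_N\le\tfrac12\mathrm{BER}^\ell_N\Big)\ge c_K.$$

**Remark 2.** Applied directly, Theorems 1 and 2 give an additive error of order $N^{-1/4}$. To reach the threshold $N^{-1/2}$, the proof of Theorem 3 applies Theorem 2 to an auxiliary decision problem. There the learner may pay to discount its loss, which suppresses datasets whose EU is far above the scale of interest.

#### 3.2.2 In the Case of Classification

Now let $p(\cdot|x,\theta)$ be Bernoulli with mean $m_\theta(x)\in[0,1]$, and put $\mathcal B_N=\mathbb E\,\mathrm{BER}^{(2)}_N$.

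**Theorem 5.** *(a) For every such model and every $N\ge2$,*

$$\mathbb E\,\mathrm{CE}_N^2\le18\left(\frac1N+\mathcal B_{N-2}-\mathcal B_N\right),\qquad \mathbb E\,\mathrm{ECE}_N^2\le\frac12\sqrt{K(\mathcal B_N-\mathcal B_{N+1})}.$$

*In particular, $\mathbb E\,\mathrm{CE}_N^2>\varepsilon^2$ for at most $54/\varepsilon^2$ values of $N\ge2$.*

*(b) If all means lie in $[\tau,1-\tau]$ with $\tau>0$, then $\mathcal B_{N-1}-\mathcal B_N\le(8\tau N)^{-1/2}$ for $N\ge1$, and $\mathbb E\,\mathrm{CE}_N^2\le36/\sqrt{\tau N}$ for $N\ge2$.*

*(c) For each $\tau\in(0,1/2)$ there is $c_\tau>0$ such that, for every large $N$, some model as in (b) has $\mathbb E\,\mathrm{CE}_N^2\ge c_\tau/\sqrt N$. If noiseless labels are allowed, the lower bound is a positive universal constant.*

A model with a large EU is thus well calibrated on the realized task unless its EU is falling quickly.

**Remark 3.** The known noise level in Theorem 3 matters. With one binary label per input, a fair coin and an unlearned deterministic rule can produce nearly identical data, although their excess risks differ (see Barber, 2020). For this reason Theorem 5 concerns calibration rather than the PER.

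### 3.3 Incorrect Priors and Variational Inference

We return to regression models. Suppose first that tasks come from a distribution other than the learner's prior.

**Theorem 6.** *Let $\theta^*\sim\pi^*$, while the posterior is computed from $\pi$. For both losses and $0<\varepsilon\le1$,*

$$\#\Big\{N\ge1:\ \mathbb E(\mathrm{PER}^\ell_N-\mathrm{BER}^\ell_N)^2>\varepsilon^2\Big\}\le\frac{C\big(1+\mathrm{KL}(\pi^*\|\pi)\big)}{\varepsilon^2}.$$

*For every sufficiently small $\varepsilon$, some model with $\pi^*=\pi$ has at least $c/\varepsilon^2$ such sample sizes.*

At typical sample sizes, the additive error is therefore of order $\sqrt{(1+\mathrm{KL}(\pi^*\|\pi))/N}$. The divergence measures the cost of describing the population of tasks, which can be far below the cost of describing one task. For example, if $\pi$ is a uniform mixture of $J$ candidate priors and one of them is correct, it is at most $\log J$.

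In VI, the posterior is replaced by an approximation $q$. The divergence $\mathrm{KL}(q\|\pi_N)$ is the gap between the log evidence and the evidence lower bound. We again take $\theta^*\sim\pi$.

**Theorem 7.** *(a) For every regression model and $N\ge2$, there is a random variable $\zeta_N\ge0$ with $\mathbb E\zeta_N\le CN^{-1/8}$ such that, for both losses and simultaneously for all $q$,*

$$|\mathrm{PER}^\ell_q-\mathrm{BER}^\ell_q|\le C\,\frac{\mathrm{KL}(q\|\pi_N)}{\log N}+\zeta_N.$$

*(b) For every large $N$, there are a regression model and a variational family whose optimal member $q$ satisfies, with probability at least $1/2$,*

$$\mathrm{KL}(q\|\pi_N)\le2\log N+4,\qquad \mathrm{BER}^\ell_q=0,\qquad \mathrm{PER}^{(2)}_q=2,\qquad \mathrm{PER}^{\log}_q=1/v^2.$$

The gap may thus diverge, and $q$ may be far from the posterior in total variation, while the additive error of the reported EU tends to zero. Part (b) shows that $\log N$ cannot be replaced by any faster-growing function.

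## 4 DISCUSSION WITH EXISTING WORK

The interpretation of the EU metrics as excess risks is due to Xu & Raginsky (2022) for exact inference and to Futami (2025) for VI. Hafez-Kolahi et al. (2021) study how the common expectation in Eq. (1) decays. Wizgall et al. (2026) discuss the distinction between the excess risk at a fixed truth and its posterior average, and Odgers et al. (2026) show that mean-field VI can overestimate predictive variance. Our results bound the fluctuation of the realized risk around the reported one. To our knowledge, no earlier bound on this fluctuation holds uniformly over models and priors at every sample size.

Related conclusions are known in particular models. Freedman (1999) obtains the limiting law of the squared error in a Gaussian sequence model with a Gaussian prior. Clarté et al. (2023) characterize Bayesian calibration in high-dimensional linear classification with Gaussian inputs. The general calibration theorem of Dawid (1982) concerns a sequence of forecasts, each made by a different posterior, whereas Theorem 5 concerns a single trained predictor.

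The closest general results come from statistical physics. Barbier (2021) and Barbier & Panchenko (2022) prove concentration of posterior overlaps after adding a small side channel and averaging over its strength. The pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012) controls posterior covariances after a random number of observations. We use the covariance argument behind that lemma for the ECE and in Theorem 7(a). Theorem 3 needs no side channel or random sample size, and it controls the relative error at the optimal rate.

Several other ingredients have classical sources. Lemma 1 is a mean-square version of the leave-one-out bounds of Rogers & Wagner (1978) and Devroye & Wagner (1979). See also Kale et al. (2011), and Bellec & Zhang (2021) for a Gaussian counterpart. The proof of Theorem 2 adapts the combination of Russo's formula and the Cauchy–Schwarz inequality used for disordered systems by Chayes et al. (1986). The chain-rule step in Theorem 6 is that of Barron (1987).

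Among the lower bounds, Theorem 4(b) uses the $N^{-1/2}$ detection barrier behind the work of Li (1989). Theorem 4(a) uses a random code near capacity, whose likelihood fluctuations are familiar from channel dispersion (Polyanskiy et al., 2010). The example in Theorem 7(b) is in the spirit of Grünwald & Langford (2007).

## 5 CONCLUSION AND LIMITATION

We showed that in regression the two standard EU metrics match the realized excess risk whenever they are large compared with $N^{-1/2}$, regardless of the model, and we determined the worst-case mean squared relative error. We also related the BER to calibration and identified the order of the variational gap that can be tolerated.

The guarantees concern a random task, and they do not hold for every fixed parameter. The regression results need bounded means and a known noise level, and our constants grow exponentially in $1/v^2$. For incorrect priors and for VI we control only the additive error. We do not claim that the ECE bound or the remainder $N^{-1/8}$ is optimal.

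# Supplementary Materials

## A Notation

We use versions of the posterior that are symmetric in the observations. A subscript $n$ means that a quantity is computed from $Z_1,\dots,Z_n$. The subscripts $-i$ and $-12$ mean that it is computed from $\mathbf Z^N$ with $Z_i$, or with both $Z_1$ and $Z_2$, removed.

For a function $f$ of an observation, $\bar f=\iint f(x,y)\,p(dy|x,\theta^*)\,\nu(dx)$. For a function $F$ of the input, $\|F\|^2=\int|F(x)|^2\nu(dx)$. Constants $C$ may change from line to line.

## B Proofs of theorems in Section 3.1

### B.1 A leave-one-out inequality

**Lemma 1.** *For each $n$, let $f_n(z)$ be a square-integrable function of $z$, of $\theta^*$, and symmetrically of $n$ observations. Let $Z$ be a fresh observation, and put $s_n^2=\mathbb E(f_n(Z)-f_{n-1}(Z))^2$. For $N\ge2$,*

$$\mathbb E\Big(\frac1N\sum_{i=1}^Nf_{-i}(Z_i)-\bar f_N\Big)^2\le2\left(\frac{\mathbb Ef_{N-1}(Z)^2}N+s_{N-1}^2+s_N^2\right).$$

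*Proof.* Put $\xi_i=f_{-i}(Z_i)-\bar f_{-i}$. For $i=1,2$, put $\xi_i'=f_{-12}(Z_i)-\bar f_{-12}$.

Given $\theta^*$ and the other observations, both $\xi_2$ and $\xi_2'$ have mean zero over $Z_2$, while $\xi_1'$ does not depend on $Z_2$. Hence $\mathbb E\xi_1'\xi_2=\mathbb E\xi_1'\xi_2'=0$. Likewise $\mathbb E\xi_1\xi_2'=0$. By Cauchy–Schwarz and exchangeability,

$$\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')\le\mathbb E(\xi_1-\xi_1')^2\le s_{N-1}^2.$$

Therefore $\mathbb E(N^{-1}\sum_i\xi_i)^2\le\mathbb Ef_{N-1}(Z)^2/N+s_{N-1}^2$. Jensen's inequality gives $\mathbb E(N^{-1}\sum_i\bar f_{-i}-\bar f_N)^2\le s_N^2$. The claim follows from $(a+b)^2\le2a^2+2b^2$. □

### B.2 Proof of Theorem 1

The sequence $U_n$ is a martingale, so $\mathbb E\|U_n-U_{n-1}\|^2=\mathcal E_{n-1}-\mathcal E_n$. Apply Lemma 1 to $f_n(x,y)=h(x,y,U_n(x))$. Then

$$\bar f_N=T_N(\theta^*),\qquad \mathbb Ef_{N-1}(Z)^2\le A^2,\qquad s_n^2\le L^2(\mathcal E_{n-1}-\mathcal E_n).$$

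The leave-one-out average in Lemma 1 is a function of $\mathbf Z^N$ alone. The reported value is $\mathbb E[T_N(\theta^*)|\mathbf Z^N]$, which has the least mean squared error among such functions. This proves Eq. (2).

If the right side of Eq. (2) exceeds $\varepsilon^2$, then one of its terms exceeds $\varepsilon^2/2$. The first does so only for $N<4A^2/\varepsilon^2$. The second does so at most $8L^2/\varepsilon^2$ times, since $\sum_{N\ge2}(\mathcal E_{N-2}-\mathcal E_N)\le2\mathcal E_0\le2$. □

### B.3 Proof of Theorem 2

A rule may ignore an observation, so $r_N\le r_{N-1}$.

Let $\mathbf Z^{(i)}$ be the sample in which $Y_i$ is replaced by a fresh draw from $\mu(\cdot|X_i)$. The modified pair is independent of $\theta^*$ and of the other observations. Thus $a_N(\mathbf Z^{(i)})$ is a randomized rule based on $N-1$ observations, and

$$r_{N-1}\le\mathbb E\Lambda\big(\theta^*,a_N(\mathbf Z^{(i)})\big)=\mathbb E\big[\Lambda(\theta^*,a_N(\mathbf Z^N))\,\rho_i\big],\qquad \rho_i=\frac{d\mu(\cdot|X_i)}{dp(\cdot|X_i,\theta^*)}(Y_i).$$

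Given $\theta^*$, the $\rho_i$ are independent with mean $1$ and variance at most $\kappa$. Averaging over $i$ gives

$$r_{N-1}-r_N\le\mathrm{Cov}\Big(\Lambda(\theta^*,a_N),\ \frac1N\sum_i\rho_i\Big)\le\sqrt{\mathrm{Var}[\Lambda(\theta^*,a_N)]\cdot\kappa/N}.$$

For a summary, the loss $\|\phi(\theta,\cdot)-U\|^2$ lies in $[0,4]$, so its variance is at most $4$. □

## C Proofs of the upper bounds in Sections 3.2 and 3.3

### C.1 Preliminaries for regression

Let $g_m$ be the density of $N(m,v^2)$. Assumption 1 holds with $\mu=N(0,v^2)$ and $\kappa=e^{1/v^2}-1$.

We summarize a posterior by the moments of $m_\theta(x)$. Put $\phi(m)=((m/2)^k)_{k\ge1}$, a square-summable sequence, and use the summary $\phi(m_\theta(x))$. For $m,m'\in[-1,1]$, we have $|\phi(m)|\le1$. Since $\sum_kk^24^{-k}<1$, we also have $|\phi(m)-\phi(m')|\le|m-m'|$.

Let $\mathcal U$ be the compact convex set of all $u=\int\phi\,dG$, where $G$ is a probability measure on $[-1,1]$. Each $u$ determines $G$, its mean $2u_1$, and the density $p_u=\int g_m\,G(dm)$. The two losses are

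$$\ell(y,u)=(y-2u_1)^2\qquad\text{and}\qquad\ell(y,u)=-\log p_u(y).$$

For either loss, $c_\ell=\int\ell(y,\phi(m))g_m(y)\,dy$ does not depend on $m$. With $U_q(x)=\mathbb E_q\phi(m_\theta(x))$,

$$\mathrm{PER}^\ell_q=\iint\ell(y,U_q(x))\,g_{m_{\theta^*}(x)}(y)\,dy\,\nu(dx)-c_\ell.\tag{5}$$

The same formula with $p^q(y|x)$ in place of $g_{m_{\theta^*}(x)}(y)$ gives $\mathrm{BER}^\ell_q$. We also put

$$e_q=\phi(m_{\theta^*})-U_q,\qquad V_q=\mathbb E_q\|\phi(m_\theta)-U_q\|^2.$$

**Lemma 2.** *There is a function $W(y)\ge4(1+|y|)$, depending only on $v$, such that $\sup_{|m|\le1}\int W^kg_m<\infty$ for every $k$ and the following statements hold for both losses.*

*(a) For $u,u'\in\mathcal U$ and $m,m'\in[-1,1]$,*

$$|\ell(y,u)|\le W(y),\qquad|\ell(y,u)-\ell(y,u')|\le W(y)|u-u'|,\qquad g_m(y)\le W(y)g_{m'}(y).$$

*(b) Let $d(q,q')=\iint W(y)\,|p^q(y|x)-p^{q'}(y|x)|\,dy\,\nu(dx)$. Then*

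$$|\mathrm{PER}^\ell_q-\mathrm{PER}^\ell_{q'}|+|\mathrm{BER}^\ell_q-\mathrm{BER}^\ell_{q'}|\le3d(q,q'),$$

$$d(q,q')\le C\|U_q-U_{q'}\|,\qquad d(q,q')^2\le C\int\mathrm{KL}\big(p^q(\cdot|x)\,\|\,p^{q'}(\cdot|x)\big)\,\nu(dx).$$

*(c) There is $c_0\in(0,1]$, depending only on $v$, such that*

$$c_0\mathrm{PER}^{(2)}_q\le\mathrm{PER}^\ell_q\le C\|e_q\|^2,\qquad c_0\mathrm{BER}^{(2)}_q\le\mathrm{BER}^\ell_q\le CV_q,$$

$$V_q\le\mathrm{BER}^{(2)}_q,\qquad\|e_q\|^2\le\mathrm{PER}^{(2)}_q+\mathrm{BER}^{(2)}_q.$$

*Proof.* (a) Put $R(y)=e^{(1+|y|)/v^2}$. The ratio $g_m(y)/g_0(y)=e^{(ym-m^2/2)/v^2}$ lies between $1/R(y)$ and $R(y)$. As a power series $\sum_k\alpha_k(y)m^k$ in $m$, it satisfies $\sum_k2^k|\alpha_k(y)|\le R(y)^2$. Hence

$$g_0/R\le p_u\le Rg_0,\qquad|p_u-p_{u'}|\le R^2g_0\,|u-u'|.\tag{6}$$

It follows that $|\log p_u-\log p_{u'}|\le R^3|u-u'|$. The squared loss is $4(1+|y|)$-Lipschitz in $u$. Both losses are at most $C(1+y^2)$ in absolute value. So $W=CR^3$ works for a sufficiently large $C$.

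(b) For every $m\in[-1,1]$,

$$\Big|\int\big(\ell(y,u)-\ell(y,u')\big)g_m(y)\,dy\Big|\le\int W|p_u-p_{u'}|.$$

For the log loss, this follows from $g_m\le W\min(p_u,p_{u'})$. For the squared loss, the left side is at most $4|2u_1-2u_1'|\le4\int|y|\,|p_u-p_{u'}|$. This bounds the difference of the PERs by $d(q,q')$.

The same inequality holds with the mixture $p_u$ in place of $g_m$. Together with $|\ell|\le W$, it bounds the difference of the BERs by $2d(q,q')$.

The first bound on $d$ follows from Eq. (6). The second follows from

$$\Big(\int W|p_u-p_{u'}|\Big)^2\le\int W^2(\sqrt{p_u}+\sqrt{p_{u'}})^2\cdot\int(\sqrt{p_u}-\sqrt{p_{u'}})^2\le C\,\mathrm{KL}(p_u\|p_{u'}).\tag{7}$$

(c) Eq. (7) gives $(m-2u_1)^2\le C\,\mathrm{KL}(g_m\|p_u)$. Eq. (6) gives

$$\mathrm{KL}(g_m\|p_u)\le\int\frac{(g_m-p_u)^2}{p_u}\le C|\phi(m)-u|^2.$$

Integrating over $x$ proves the bounds on the PER, and averaging $\theta^*$ over $q$ proves those on the BER. Finally, since $\phi$ is $1$-Lipschitz,

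$$V_q\le\mathbb E_q\|\phi(m_\theta)-\phi(m_q)\|^2\le\mathrm{BER}^{(2)}_q,\qquad\|e_q\|^2\le\mathbb E_q\|m_{\theta^*}-m_\theta\|^2=\mathrm{ER}^{(2)}_q.\qquad\square$$

### C.2 Proof of Theorem 3 and Corollary 1

Fix a scale $t>0$. No constant below depends on $t$. Define

$$w_n=\frac t{t+V_n},\qquad Q_n^\ell=\mathbb E\big[w_n^4(\mathrm{PER}^\ell_n-\mathrm{BER}^\ell_n)^2\big].$$

We have $w_nV_n\le t$, and so $w_n\mathrm{BER}^\ell_n\le Ct$ by Lemma 2(c). We will show that

$$Q_n^\ell\le C\beta_n,\qquad\text{where }\beta_n=\frac t{\sqrt n}+\frac1n.\tag{8}$$

**Step 1: an auxiliary decision problem.** An action is a pair $(w,U)$ with $w\in[0,1]$ and $U:\mathcal X\to\mathcal U$. Its loss is

$$\Lambda(\theta,(w,U))=w^2\|\phi(m_\theta)-U\|^2+t(1-w)^2.$$

Completing the square shows that its expected loss under $\pi_n$ is

$$\frac{tV_n}{t+V_n}+(t+V_n)(w-w_n)^2+w^2\|U-U_n\|^2.$$

So $(w_n,U_n)$ is a Bayes rule. Substituting $(w_{n-1},U_{n-1})$ gives the decrement of the Bayes risk:

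$$D_n:=r_{n-1}-r_n=\mathbb E\big[(t+V_n)(w_n-w_{n-1})^2+w_{n-1}^2\|U_n-U_{n-1}\|^2\big].\tag{9}$$

By Lemma 2(c), the loss of the Bayes rule is at most $w_n^2|\mathrm{PER}^{(2)}_n-\mathrm{BER}^{(2)}_n|+Ct$. Theorem 2 therefore yields

$$D_n\le\frac C{\sqrt n}\Big(t+\sqrt{Q_n^{(2)}}\Big),\qquad n\ge1.\tag{10}$$

**Step 2: weighted leave-one-out averages.** Fix $N\ge2$ and a loss. Put $\eta=1/N+D_{N-1}+D_N$. Abbreviate $w=w_N$, $P=\mathrm{PER}^\ell_N$ and $B=\mathrm{BER}^\ell_N$. Define

$$\gamma_n(x,y)=\ell(y,U_n(x))-\ell\big(y,\phi(m_{\theta^*}(x))\big),$$

$$\delta_n(x)=|w_n-w_{n-1}|\,|e_n(x)|+w_{n-1}|U_n(x)-U_{n-1}(x)|.$$

Eq. (5) gives $\bar\gamma_N=P$. Since $\mathbb E[\|e_n\|^2|\mathbf Z^n]=V_n$, Eq. (9) gives $\mathbb E\|\delta_n\|^2\le2D_n$.

Lemma 2(a) gives $|\gamma_n|\le W|e_n|\le2W$ and $|w_n\gamma_n-w_{n-1}\gamma_{n-1}|\le W\delta_n$. In the same way,

$$|w_n^2\gamma_n-w_{n-1}^2\gamma_{n-1}|\le2W\delta_n,\qquad|W^2w_n^2\gamma_n^2-W^2w_{n-1}^2\gamma_{n-1}^2|\le4W^4\delta_n.$$

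Apply Lemma 1 to $f_n=w_n^2\gamma_n$ and to $f_n=W^2w_n^2\gamma_n^2$. We obtain random variables $\zeta_1,\zeta_2$, with second moments at most $C\eta$, such that

$$\frac1N\sum_iw_{-i}^2\gamma_{-i}(Z_i)=w^2P+\zeta_1,\tag{11}$$

$$G:=\frac1N\sum_iW(Y_i)^2w_{-i}^2\gamma_{-i}(Z_i)^2\le Cw^2\|e_N\|^2+|\zeta_2|.\tag{12}$$

**Step 3: an observable estimate of $w^2P$.** The following two quantities are functions of $\mathbf Z^N$ alone:

$$O=\frac{w^2}N\sum_i\big(\ell(Y_i,U_{-i}(X_i))-c_\ell\big),\qquad H=\frac1N\sum_i(w-w_{-i})^2.$$

By exchangeability and Eq. (9), $t\,\mathbb EH\le D_N$.

Given $\theta^*$, the variables $\ell(Y_i,\phi(m_{\theta^*}(X_i)))-c_\ell$ are independent and centered, with bounded variance. Since $w\le1$,

$$O=\frac{w^2}N\sum_i\gamma_{-i}(Z_i)+\zeta_3,\qquad\mathbb E\zeta_3^2\le C/N.\tag{13}$$

It remains to compare the weights in Eqs. (11) and (13). Lemma 2(a) gives $d\pi_N/d\pi_{-i}\ge1/W(Y_i)$. As $V_N=\min_U\mathbb E_{\pi_N}\|\phi(m_\theta)-U\|^2$, this implies $V_N\ge V_{-i}/W(Y_i)$, and hence $w\le W(Y_i)w_{-i}$. By Cauchy–Schwarz and Eq. (12),

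$$\Big|\frac1N\sum_i(w^2-w_{-i}^2)\gamma_{-i}(Z_i)\Big|\le2\sqrt{HG}\le C\sqrt{Hw^2\|e_N\|^2}+H+|\zeta_2|.$$

The first term on the right has second moment at most $CD_N$, because $H$ and $w$ are observable and

$$\mathbb E[Hw^2\|e_N\|^2]=\mathbb E[Hw^2V_N]\le t\,\mathbb EH\le D_N.$$

Combining these estimates, we find $\zeta\ge0$ such that

$$|w^2P-O|\le H+\zeta,\qquad\mathbb E\zeta^2\le C\eta.\tag{14}$$

**Step 4: a second moment bound.** Take conditional expectations in Eq. (14) and use Eq. (1). This gives $|w^2B-O|\le H+\mathbb E[\zeta|\mathbf Z^N]$. Hence $\Xi=w^2|P-B|$ satisfies

$$\Xi\le2H+\zeta+\mathbb E[\zeta|\mathbf Z^N].$$

We also have $\mathbb E[\Xi|\mathbf Z^N]\le2w^2B\le Ct$. Multiply the last display by $\Xi$ and take expectations, using again that $H$ is observable:

$$Q_N^\ell=\mathbb E\,\Xi^2\le Ct\,\mathbb EH+2\sqrt{Q_N^\ell\,\mathbb E\zeta^2}\le CD_N+C\sqrt{Q_N^\ell\,\eta}.$$

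Since $Q_N^\ell$ is finite, it follows that for both losses

$$Q_N^\ell\le C(1/N+D_{N-1}+D_N),\qquad N\ge2.\tag{15}$$

**Step 5: closing the recursion.** Insert Eq. (10) into Eq. (15) for the squared loss, and use $C\sqrt{Q/n}\le Q/4+C^2/n$. For some constant $C_1$ and all $n\ge2$,

$$Q_n^{(2)}\le C_1\beta_n+\tfrac14\big(Q_{n-1}^{(2)}+Q_n^{(2)}\big),\qquad\text{so}\qquad Q_n^{(2)}\le\tfrac43C_1\beta_n+\tfrac13Q_{n-1}^{(2)}.$$

We have $Q_1^{(2)}\le16\le16\beta_1$ and $\beta_{n-1}\le2\beta_n$. Induction gives $Q_n^{(2)}\le\max(16,4C_1)\beta_n$.

Eq. (10) now yields $D_n\le C\beta_n$. Eq. (15) then proves Eq. (8) for both losses and $n\ge2$. The case $n=1$ holds because the PER and the BER are bounded.

**Conclusion.** Take $t=b$. On $\{\mathrm{BER}^\ell_N\le b\}$, Lemma 2(c) gives $V_N\le b/c_0$, so $w_N\ge c_0/2$. Thus Eq. (8) implies Eq. (3).

For $b\ge N^{-1/2}$ and $k\ge0$, Eq. (3) shows that the event $\{2^kb\le\mathrm{BER}^\ell_N<2^{k+1}b\}$ contributes at most

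$$\frac C{(2^kb)^2}\left(\frac{2^{k+1}b}{\sqrt N}+\frac1N\right)\le\frac{3C\,2^{-k}}{b\sqrt N}$$

to the left side of Eq. (4). Summing over $k$ proves Eq. (4). Corollary 1 follows by taking $b=K/\sqrt N$, letting $N\to\infty$, and then letting $K\to\infty$. □

### C.3 Proof of Theorem 5(a) and (b)

Use the summary $m_\theta(x)\in[0,1]$, for which $\mathcal E_N=\mathcal B_N$. Put $S_\psi=\int\psi(m_N)(m_{\theta^*}-m_N)\,d\nu$. This is the realized value minus the reported value of the score $\psi(u)y$. If $\psi$ is $1$-Lipschitz and bounded by $1$, the score is $(1,1)$-regular, and Theorem 1 gives

$$\mathbb ES_\psi^2\le2(1/N+\mathcal B_{N-2}-\mathcal B_N).$$

Taylor's formula $\psi(u)=\psi(0)+\psi'(0)u+\int_0^1\psi''(s)(u-s)_+\,ds$ shows that

$$\mathrm{CE}_N\le|S_1|+|S_{\mathrm{id}}|+\int_0^1|S_{(\cdot-s)_+}|\,ds.$$

Minkowski's inequality proves the bound on $\mathbb E\,\mathrm{CE}_N^2$. The count follows as in Appendix B.2, using $\mathcal B_0\le1/4$.

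For the ECE, let $\Sigma(x,x')=\mathrm{Cov}_{\pi_N}(m_\theta(x),m_\theta(x'))$. Given $\mathbf Z^N$ and $X_{N+1}=x'$, this is the covariance of $m_{N+1}(x)$ and $Y_{N+1}$. A binary label has variance at most $1/4$, so

$$\mathbb E\iint\Sigma^2\,d\nu\,d\nu\le\tfrac14(\mathcal B_N-\mathcal B_{N+1}).$$

After discarding null sets, the functions $\chi_k=\mathbf 1_{G_k}/\sqrt{\nu(G_k)}$ are orthonormal. By the Cauchy–Schwarz and Bessel inequalities,

$$\mathbb E[\mathrm{ECE}_N^2|\mathbf Z^N]\le\sum_k\iint\chi_k(x)\Sigma(x,x')\chi_k(x')\,d\nu\,d\nu\le\Big(K\iint\Sigma^2\,d\nu\,d\nu\Big)^{1/2}.$$

Taking expectations completes (a).

For (b), Assumption 1 holds with a fair coin, whose divergence from the Bernoulli law with mean $m$ is $1/(4m(1-m))-1\le1/(2\tau)$. The loss $\|m_\theta-U\|^2$ lies in $[0,1]$ and has variance at most $1/4$. Theorem 2 gives the bound on the decrement, and (a) gives the bound on $\mathbb E\,\mathrm{CE}_N^2$. □

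### C.4 Proof of the upper bound in Theorem 6

Let $\pi_N^*$ be the posterior computed from $\pi^*$, and let $\mathcal E_N^*$ be its learning curve for the summary of Appendix C.1. By Lemma 2(a), the loss $\ell$ is a $(C,C)$-regular score. Theorem 1 for $\pi^*$ and Lemma 2(b) give, for $N\ge2$,

$$\mathbb E(\mathrm{PER}^\ell_N-\mathrm{BER}^\ell_N)^2\le\frac CN+C(\mathcal E^*_{N-2}-\mathcal E^*_N)+Ck_N,$$

where

$$k_N=\mathbb E\int\mathrm{KL}\big(p^{\pi_N^*}(\cdot|x)\,\|\,p^{\pi_N}(\cdot|x)\big)\,\nu(dx).$$

By the chain rule, $\sum_{N<n}k_N$ is the KL divergence between the marginal laws of $\mathbf Z^n$ under $\pi^*$ and $\pi$. By data processing, this is at most $\mathrm{KL}(\pi^*\|\pi)$. The last two terms of the bound therefore sum over $N$ to at most $C(1+\mathrm{KL}(\pi^*\|\pi))$. The counting argument of Appendix B.2 finishes the proof. □

### C.5 Proof of Theorem 7(a)

Fix $\mathbf Z^N$ and $q$. Define

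$$f(x,y)=W(y)\,\mathrm{sign}\big(p^q(y|x)-p^{\pi_N}(y|x)\big),$$

$$F(\theta)=\iint f(x,y)\big(p(y|x,\theta)-p^{\pi_N}(y|x)\big)\,dy\,\nu(dx).$$

Then $\mathbb E_qF=d(q,\pi_N)$ and $\mathbb E_{\pi_N}F=0$, and $|F|\le C_2$ for a constant $C_2$. Two further observations are independent given $\theta^*$, so

$$\mathbb E_{\pi_N}F^2=\mathrm{Cov}\big(f(Z_{N+1}),f(Z_{N+2})\,\big|\,\mathbf Z^N\big).$$

Observing $Z_{N+1}$ changes the conditional mean of $f(Z_{N+2})$ by at most $d(\pi_{N+1},\pi_N)$. By Cauchy–Schwarz,

$$\mathbb E_{\pi_N}F^2\le\omega_N:=C\,\mathbb E\big[d(\pi_{N+1},\pi_N)^2\,\big|\,\mathbf Z^N\big]^{1/2}.$$

The variable $\omega_N$ does not depend on $q$. Lemma 2(b) and Theorem 2 give $\mathbb E\omega_N\le CN^{-1/4}$.

For $\lambda>0$, we have $e^{\lambda F}\le1+\lambda F+(F/C_2)^2e^{\lambda C_2}$. The Donsker–Varadhan inequality therefore yields

$$\lambda\,d(q,\pi_N)\le\mathrm{KL}(q\|\pi_N)+\log\mathbb E_{\pi_N}e^{\lambda F}\le\mathrm{KL}(q\|\pi_N)+e^{\lambda C_2}\omega_N/C_2^2.$$

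Take $\lambda=(\log N)/(8C_2)$. By Lemma 2(b), the asserted inequality holds with

$$\zeta_N=CN^{1/8}\omega_N+\max_\ell|\mathrm{PER}^\ell_N-\mathrm{BER}^\ell_N|.$$

The BER is bounded, so Eq. (3) bounds the mean of the last term by $CN^{-1/4}$. Hence $\mathbb E\zeta_N\le CN^{-1/8}$. □

## D Proofs of the lower bounds

In each construction, $\Theta$ is finite and the input $x=(x_j)_j$ is a vector of independent uniform signs. The coordinate functions are orthonormal in $L^2(\nu)$. We write $a_j=\pi_N(\{j\})$.

### D.1 A posterior with one dominant atom

Let $k_{+1}\ne k_{-1}$ be two label densities, and put $\bar k=(k_{+1}+k_{-1})/2$. Under parameter $j$, let the label have density $k_{x_j}$. We use either $k_{\pm1}=g_{\pm1}$, or the Bernoulli laws with means $1-\tau$ and $\tau$, where $0\le\tau<1/2$.

The weight $a_j$ is proportional to $\pi(\{j\})L_j$, where

$$L_j=\prod_{i=1}^N\frac{k_{X_{ij}}(Y_i)}{\bar k(Y_i)}\in[0,2^N].$$

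Given $\theta^*$, the labels and the input coordinates with index $\theta^*$, the variables $L_j$ with $j\ne\theta^*$ are independent with mean $1$. The variable $\log L_{\theta^*}$ is a sum of $N$ i.i.d. terms with mean $I>0$ and finite variance $\sigma^2$. For noiseless labels, $\sigma=0$.

**Lemma 3.** *For every large $N$ and every $\Gamma\in[24,N]$, there is a prior such that $s=1-\max_ja_j$ satisfies*

$$\mathbb P\left(\frac1{12\Gamma}\le s\le\frac6\Gamma\right)\ge\frac1{6(1+4\sigma\sqrt N)}.$$

*Proof.* By Chebyshev's inequality and the pigeonhole principle, some $\lambda\ge NI-2\sigma\sqrt N$ satisfies

$$\mathbb P\big(\lambda\le\log L_{\theta^*}\le\lambda+1\big)\ge\frac3{4(1+4\sigma\sqrt N)}.$$

For large $N$, the integer $M=\lfloor e^\lambda/\Gamma\rfloor$ is positive. On the event above, $L_{\theta^*}/M\in[\Gamma,2e\Gamma]$.

Put $M'=2^{N+4}$. Spread half of the prior mass uniformly on $\{1,\dots,M\}$, and the other half uniformly on $M'$ further indices. When $\theta^*\le M$,

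$$1-a_{\theta^*}=\frac S{S+L_{\theta^*}/M},\qquad S=\frac1M\sum_{j\le M,\ j\ne\theta^*}L_j+\frac1{M'}\sum_{j>M}L_j.$$

Condition as above. By Markov's inequality, the first term of $S$ is at most $4$ with probability at least $3/4$. The second term has mean $1$ and variance at most $2^N/M'=1/16$, so it lies in $[1/2,3/2]$ with probability at least $3/4$.

Thus $S\in[1/2,6]$ with conditional probability at least $1/2$. In that case $1-a_{\theta^*}\in[1/(12\Gamma),6/\Gamma]$, and $a_{\theta^*}\ge3/4$ is the largest weight. Multiplying the three probabilities proves the lemma. □

### D.2 Proof of Theorems 4(a) and 5(c)

For regression, $m_j(x)=x_j$, and

$$\mathrm{BER}^{(2)}_N=1-\sum_ja_j^2\in[s,2s],\qquad\mathrm{PER}^{(2)}_N=\sum_j\big(a_j-\mathbf 1\{j=\theta^*\}\big)^2.$$

Apply Lemma 3 with $\Gamma=c_0/(12b)$, which lies in $[24,N]$ when $b_0$ is small. Its event is determined by the data and has probability at least $c/\sqrt N$. On this event, $s\ge b$, and Lemma 2(c) gives $b\le\mathrm{BER}^\ell_N\le Cb$.

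Given such data, $\theta^*$ differs from the dominant atom with probability $s$. In that case $\mathrm{PER}^\ell_N\ge c_0(3/4)^2$, so the squared relative error is at least $c/b^2$ if $b_0$ is small enough. The left side of Eq. (4) is therefore at least

$$\frac c{\sqrt N}\cdot b\cdot\frac c{b^2}.$$

This proves Theorem 4(a).

For classification, $m_j(x)=1/2+(1/2-\tau)x_j$. The test function $\psi(u)=u-1/2$ gives

$$\mathrm{CE}_N\ge(1/2-\tau)^2\Big|a_{\theta^*}-\sum_ja_j^2\Big|.$$

Take $\Gamma=24$. On the event of Lemma 3, $\theta^*$ differs from the dominant atom with conditional probability at least $1/288$. The absolute value is then at least $9/16-1/4$. Hence $\mathbb E\,\mathrm{CE}_N^2$ is at least a universal constant times $(1/2-\tau)^4/(1+4\sigma\sqrt N)$. This proves Theorem 5(c), including the noiseless case $\sigma=0$. □

### D.3 Proof of Theorem 4(b) and the lower bound in Theorem 6

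Fix $K'>0$, and put $\Omega=1+e^{K'/(2v^4)}$. Let $\beta>0$ satisfy $\beta^2\le1/(8\Omega)$. Give prior mass $1/2$ to $m_0=0$, and mass $1/(2M)$ to each $m_j(x)=\beta x_j$ for $1\le j\le M$. Choose $M$ so large that $e^{N\beta^2/v^2}/M\le\beta^4$ for all $N\le K'\beta^{-4}$.

Fix such an $N$, and condition on $\theta^*=0$. The likelihood ratios $L_j=\prod_ig_{\beta X_{ij}}(Y_i)/g_0(Y_i)$ satisfy

$$\mathbb EL_j=1,\qquad\mathbb EL_j^2=e^{N\beta^2/v^2},\qquad\mathbb EL_jL_k=\cosh(\beta^2/v^2)^N\le e^{K'/(2v^4)}\quad(j\ne k).$$

Their average has second moment at most $\Omega$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/(4\Omega)$. In that case $\sum_{j\ge1}a_j\ge1/3$.

Since $a_j\le L_j/M$, we have $\mathbb E\sum_{j\ge1}a_j^2\le\beta^4$. Thus $\sum_{j\ge1}a_j^2\le\beta^2$ except with probability $\beta^2$.

With unconditional probability at least $1/(16\Omega)$, we therefore have $\theta^*=0$ and

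$$\mathrm{BER}^{(2)}_N=\beta^2\sum_{j\ge1}(a_j-a_j^2)\ge\frac{\beta^2}4,\qquad\|e_N\|^2\le\frac{\beta^2}4\sum_{j\ge1}a_j^2+\sum_{k\ge2}(\beta/2)^{2k}\le\beta^4.$$

On this event, Lemma 2(c) gives $\mathrm{BER}^\ell_N\ge c_0\beta^2/4$ and $\mathrm{PER}^\ell_N\le C\beta^4$.

For Theorem 4(b), take $\beta^2=4K/(c_0\sqrt N)$ and $K'=16K^2/c_0^2$.

For Theorem 6, take $K'=1$. When $\beta$ is small, this single model has $\mathbb E(\mathrm{PER}^\ell_N-\mathrm{BER}^\ell_N)^2\ge c\beta^4$ for every $1\le N\le\beta^{-4}$. Choose $\beta$ so that $c\beta^4=2\varepsilon^2$. □

### D.4 Proof of Theorem 7(b)

Use the regression functions $m_j(x)=x_j$ and the variables $L_j$ of Appendix D.1, with $1\le j\le\lceil e^{N^2}\rceil$. Set $\pi(\{j\})=1/(jH_N)$. The normalizing constant satisfies $N^2\le H_N\le N^2+2$.

Let the variational family consist of the point masses. Its optimal member $q$ is supported on an index that maximizes $L_j/j$, and $\mathrm{KL}(q\|\pi_N)=-\log\max_ja_j$.

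With probability $1-O(1/N)$, we have $\theta^*>2^{N+3}$, and hence $L_{\theta^*}/\theta^*<1/8$. Condition on such a $\theta^*$ and on the labels. The $L_j$ with $j\le2^{N+2}$ are i.i.d., have mean $1$, and are at most $2^N$. Therefore

$$\sum_{j\le2^{N+2}}\mathbb P(4L_j\ge j)=\mathbb E\lfloor4L_1\rfloor\ge3.$$

By independence, some such index has $L_j/j\ge1/4$ with probability at least $1-e^{-3}$. By Markov's inequality applied to the terms with $j\ne\theta^*$, we also have $\sum_j\pi(\{j\})L_j\le5$ with probability at least $3/4$.

For large $N$, all these events hold together with probability at least $1/2$. Then $q$ is supported on an index other than $\theta^*$, and

$$\mathrm{KL}(q\|\pi_N)\le\log(20H_N)\le2\log N+4.$$

A point mass has zero BER. Distinct coordinate functions have squared distance $2$, so $\mathrm{PER}^{(2)}_q=2$ and $\mathrm{PER}^{\log}_q=1/v^2$. □
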